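# Computational anti-concentration of Pauli observables from the hardness of decoding random codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In statistical models of barren plateaus, two Pauli observables are rarely non-zero at the same point. It has been proposed to search for the exceptional points directly and use them as warm starts. We prove conditional lower bounds on this search for specific constant-depth circuits acting on a uniformly random stabilizer state. For every fixed $k$ we construct a circuit and $k$ commuting Pauli observables that, with high probability, can all be minimized simultaneously. Any one of them can be minimized in polynomial time, yet making two of them non-negligible at once is as hard as syndrome decoding of random linear codes. For two rotations per qubit and a uniformly random Pauli observable, exact optima exist with high probability, but merely leaving the plateau is as hard as a regular syndrome decoding problem. A similar result holds for brickwork circuits of any fixed depth with suitable observables. The reductions cover continuous angles, and all classical or quantum algorithms with full knowledge of the instance.

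## Introduction

The loss of a variational quantum algorithm (VQA) with a barren plateau (BP) is exponentially close to its mean on all but an exponentially small part of the parameter space [1, 2]. Optimizers that only estimate loss values cannot find that part efficiently [3]. A warm start instead computes an initial point from the description of the problem, for instance by a classical search over Clifford points [4].

Nemkov [5], extending [6], introduced statistical models of BPs in which the observable, the state or the circuit is random. In these models one Pauli term is non-zero on a fraction of about $2^{-n}$ of the Clifford points, and two terms on a fraction $O(4^{-n})$. That paper ends by proposing to look for the exceptional Clifford points where many terms are non-zero. Volume estimates cannot decide whether this is feasible, because an exponentially rare point may be the solution of a linear system.

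In this paper we show that the search can be intractable on average, provided that decoding random linear codes is. Our main result, Theorem 3, gives for each fixed $k$ a constant-depth VQA with a random stabilizer input and $k$ Pauli terms. Its minimum is $-1$ with high probability, and linear algebra reaches $-1/k$. Any inverse-polynomial improvement on $-1/k$ would decode random codes. Theorems 1 and 2 give simpler constant-depth VQAs in which even one term is hard.

The NP-hardness of training, whether global [7] or local [8], concerns worst-case instances. Known obstructions for typical instances restrict the algorithm, for example to loss estimates [3], statistical queries [9] or stable algorithms [10]. We are not aware of an earlier average-case bound for unrestricted algorithms in the models of [5]. The closest technique is the symplectic completion of Khesin et al. [11], who reduce learning parity with noise to decoding random stabilizer codes. Lemma 4 adapts their idea to a search problem with many solutions. Lemma 1 uses the linear-independence argument of Zyablov and Pinsker from list decoding [12].

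## VQA

We work with the Clifford+Pauli rotation (CPR) circuits of [5]. These consist of fixed Clifford gates and rotations $R_G(\phi)=e^{-i\phi G/2}$ with independent angles. The loss of a Pauli string $P$ is
$$L_P(\phi)=\operatorname{Tr}\rho\,U^\dagger(\phi)PU(\phi).$$
At a Clifford point all angles are multiples of $\pi/2$.

Pauli strings $\sigma_s$, up to phase, are vectors $s\in V=\mathbb F_2^{2n}$. The symplectic form $\omega(s,s')$ equals $1$ when they anticommute. We write $V_B$ for the strings supported on a set $B$ of qubits.

A stabilizer state is $\rho=2^{-n}\sum_{s\in S}\epsilon_s\sigma_s$, where $\epsilon_s=\pm1$ and $S$ is a Lagrangian, that is, an $n$-dimensional subspace of commuting strings. There are $\mathcal N_n=\prod_{i=1}^n(2^i+1)$ Lagrangians. A uniformly random one contains $t$ given independent commuting strings with probability
$$\frac{\mathcal N_{n-t}}{\mathcal N_n}=\prod_{i=0}^{t-1}\frac1{2^{n-i}+1}\le 2^{-nt+\binom t2}.\tag{1}$$

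In a *block VQA* the qubits are divided into $M=n/\ell$ blocks of constant size $\ell$, and $U=\bigotimes_iU_i$. Put $q=4^\ell$, and call the $q$ strings on a block *letters*. If $P^{(i)}$ is the restriction of $P$ to block $i$, then
$$U_i^\dagger P^{(i)}U_i=\sum_a u_i(a)\sigma_a,\qquad L_P=\sum_{s\in S}\epsilon_s\,u(s),\qquad u(s)=\prod_iu_i(s_i).\tag{2}$$
Each $u_i$ is a real unit vector. It has at most $q-1$ non-zero entries, since $P^{(i)}$ is either the identity or traceless.

Let $E_i(P)$ be the set of letters for which $u_i(a)$ is not identically zero in $\phi$, and let $E(P)=\prod_iE_i(P)$. A function of the form (2) has degree at most one in each angle, so it is determined by its values at Clifford points. Hence every $s\in E(P)$ satisfies $U^\dagger PU=\pm\sigma_s$ at some Clifford point. If also $s\in S$, then $L_P=\pm1$ there.

Below, $c>0$ is a constant that depends only on the fixed parameters and may decrease from line to line. "With high probability" means with probability at least $1-2^{-cn}$. We take $n$ large and divisible by a fixed integer, so that all stated block counts are whole.

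## Statistical model and random codes

Throughout, $\rho$ is a uniformly random stabilizer state. For $P\neq I$, Eq. (1) gives $\mathbb E_\rho\mathbb E_\phi L_P^2=1/(2^n+1)$, so every VQA below has a BP in the sense of [5]. An algorithm receives the circuit, the observable and the signed generators of $S$ in row-reduced form. In particular, a quantum algorithm can prepare $\rho$ and run the circuit.

### Decoding problems

Given uniformly random $H\in\mathbb F_2^{r\times N}$ and $y\in\mathbb F_2^r$, the task is to solve $He=y$ under a constraint on $e$.

- **Syndrome decoding**, $\mathrm{SD}(R,\theta)$. Here $r=\lceil(1-R)N\rceil$, and $e$ must have weight at most $(1-\theta)N/2$. For small $R$, solutions exist up to $\theta\approx\sqrt{2R\ln2}$. Prange's polynomial-time algorithm reaches $\theta=R$ [13]. For constants $\theta>R$ all known algorithms take exponential time, and hardness is a standard assumption of code-based cryptography [14].
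- **Regular syndrome decoding**, RSD [15, 16]. We use $N=3b$ and $r=\lceil1.3b\rceil$, and $e$ must have exactly one $1$ in each of the $b$ consecutive triples. Solutions exist for $r/b<\log_23$, and linear algebra finds them for $r/b<1$. We know of no subexponential algorithm at $r/b=1.3$. Triples are smaller than the blocks usual in cryptography, so this assumption is less tested. Only Theorem 1 uses it.

A task with threshold $\delta$ is *as hard as* a problem $\Pi$ if the following holds. One call to any algorithm that succeeds with probability $p$, together with polynomial-time classical computation, solves $\Pi$ at a length $N=\Theta(n)$ with probability at least
$$c\,\delta^{1/c}\,p-2^{-cn}.\tag{3}$$
Thus hardness of $\Pi$ excludes polynomial-time algorithms with inverse-polynomial $\delta$ and $p$. Exponential hardness of $\Pi$ excludes time $2^{o(n)}$ with $\delta,p\ge2^{-o(n)}$.

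In the proofs we may assume $\delta\ge2^{-c'n}$ for any convenient constant $c'>0$. For smaller $\delta$, the bound (3) is vacuous once $c$ is small.

### Rounding continuous angles

We first show that at every point the exponentially long sum (2) is essentially a single term.

**Lemma 1.** *Fix $\ell$. With high probability over $S$, the following holds for all block VQAs, all $P$ and all $\phi$ simultaneously. If $s\in S$ maximizes $|u(s)|$, then $|L_P(\phi)-\epsilon_su(s)|\le2^{-cn}$.*

*Proof.* Choose constants $\sqrt{q-1}<\lambda<\lambda'<2^\ell$ and an integer $J$ with $\sqrt{q-1}+q/J\le\lambda$. Round each $|u_i(a)|$ up to a multiple $\bar u_i(a)$ of $1/J$, and put $\bar u(s)=\prod_i\bar u_i(s_i)$. Then $\sum_{s\in V}\bar u(s)\le\lambda^M$, and there are at most $(J+1)^{qM}$ possible functions $\bar u$.

For each of them, order $V$ by decreasing $\bar u$. Cut the list into consecutive groups of size $\Theta=\lceil\lambda'^M\rceil$, the last possibly smaller. By (1), a given group contains $t$ independent elements of $S$ with probability at most
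$$(\Theta\,2^{t-n})^t\le\big(2^{t+1}(\lambda'/2^\ell)^M\big)^t .$$
There are at most $(J+1)^{qM}q^M$ groups in all. For a large constant $t$, a union bound shows that with high probability every group meets $S$ in at most $2^t$ strings.

On any group after the first, $\bar u$ is at most its average over the preceding group. These groups therefore contribute at most $2^t\lambda^M/\Theta\le2^t(\lambda/\lambda')^M$ to $\sum_{s\in S}|u(s)|$.

It remains to treat the first group. Choose $\beta>0$ so small that at most $2^{n/2}$ strings act on at most $\beta M$ blocks. With high probability no non-zero such string lies in $S$. Distinct $s,s'\in S$ then differ on more than $\beta M$ blocks, and on each of these $|u_i(s_i)u_i(s_i')|\le1/2$. So every term except the largest is at most $2^{-\beta M/2}$, and the first group has at most $2^t$ terms. ∎

**Lemma 2.** *Let $S$ satisfy Lemma 1, and let $\delta\ge2^{1-cn}$. In polynomial time one can do the following.*

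*(i) Given $\phi$ with $|L_P(\phi)|\ge\delta$, find an element of $S\cap E(P)$ with probability at least $\delta^2/4$.*

*(ii) Given $\phi$ with $|L_P(\phi)|,|L_{P'}(\phi)|\ge\delta$, find with probability at least $\delta^4/16$ a string $v\in S$ such that $v_i\in E_i(PP')$ on all but at most $5\log_2(2/\delta)$ blocks.*

*Proof.* By Lemma 1, some $s\in S$ has $|u(s)|\ge\delta/2$. Sample the letters independently with probabilities $u_i(a)^2$. The result is $s$ with probability $u(s)^2$, which proves (i). The probabilities can be computed to exponential accuracy, and we neglect this error.

For (ii), obtain $s$ and $s'$ in this way and put $v=s+s'$. Consider a block on which $|u_i(s_i)|$ and $|u_i'(s_i')|$ both exceed $3/4$. Let $O$ and $O'$ be the two conjugated observables on that block.

In the normalized Hilbert–Schmidt norm, $O$ and $O'$ are at distance less than $1/\sqrt2$ from $\pm\sigma_{s_i}$ and $\pm\sigma_{s_i'}$. All four operators are unitary, so $OO'$ is at distance less than $\sqrt2$ from $\pm\sigma_{s_i}\sigma_{s_i'}$. It is therefore not orthogonal to $\sigma_{v_i}$, which means $v_i\in E_i(PP')$.

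Each remaining block contributes a factor of at most $3/4$ to $|u(s)u'(s')|\ge\delta^2/4$. There are at most $2\log_{4/3}(2/\delta)\le5\log_2(2/\delta)$ such blocks. ∎

### Existence of optima

The two-point probability computed in [5] gives a second-moment bound.

**Lemma 3.** *Fix $t\ge0$ and $\gamma>0$. Let $Q$ be spanned by $t$ independent commuting strings, and let $S$ be uniform among the Lagrangians containing $Q$. Let $E=\prod_iE_i\subset Q^\perp\setminus Q$ have size at least $2^{(1+\gamma)n}$. Suppose that at least $\gamma M$ of the factors contain two anticommuting letters. Then $K=|S\cap E|$ has mean $\mu=|E|/(2^{n-t}+1)$, and $\mathbb E|K-\mu|\le2^{-cn}\mu$.*

*Proof.* The mean follows from (1). Pairs $s,s'\in E$ with $s+s'\in Q$ contribute at most $2^t\mu$ to $\mathbb EK^2$. By (1), any other pair lies in $S$ with probability at most $(1+(-1)^{\omega(s,s')})/(2^{n-t}+1)^2$. Hence
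$$\operatorname{Var}K\le2^t\mu+\mu^2\prod_i|\chi_i|,\qquad \chi_i=\mathbb E_{a,a'\in E_i}(-1)^{\omega(a,a')}.$$
A factor with two anticommuting letters also has commuting pairs $a=a'$, so it has $|\chi_i|\le1-2/q^2$. Since $\mu$ is exponentially large, $\operatorname{Var}K\le2^{-cn}\mu^2$. ∎

### Embedding a code

The rows of a random parity-check matrix, read as Pauli strings, do not commute. We correct their commutators on qubits where the desired stabilizer acts trivially, so the correction does not affect the equations that it satisfies.

Let $B$, $C$ and $T$ be disjoint sets of qubits. The set $B$ consists of one block $B_0$ and a remainder $B_1$. Identify $V_{B_1}$ linearly with $\mathbb F_2^N$, where $N=2|B_1|$, and let $\mathcal G\subset\mathbb F_2^N$ be arbitrary.

**Lemma 4.** *Suppose that an algorithm, given a uniformly random stabilizer state, finds with probability $p$ a string $v\in S$ such that*
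$$v_{B_0}\ne0,\qquad v_{B_1}\in\mathcal G,\qquad v_C=0,\qquad v\text{ is }X\text{ or }Y\text{ on each qubit of }T.$$
*Let $r\le2|B|+2|C|+|T|-n$. Then, for uniformly random $(H,y)$ with $r$ rows, one call to the algorithm finds $e\in\mathcal G$ with $He=y$ with probability at least*
$$\frac{p-2^{2|B|+|T|-n}}{4q}.$$

*Proof.* We build strings $d_j=d_j^B+d_j^C+d_j^T$ for $j=1,\dots,r$.

1. Let $d_j^T$ be the product of $Z$'s on a uniformly random subset of $T$. Let $\tau_j$ be the parity of the size of that subset.
2. Draw a uniform non-zero letter $a^*$, and a uniform $r\times2\ell$ matrix $H_0$ subject to $H_0a^*=y+\tau$. Define $d_j^B\in V_B$ by $\omega(d_j^B,v)=(H_0v_{B_0}+Hv_{B_1})_j$ for all $v$.
3. For $j=1,\dots,r$ in turn, draw $d_j^C\in V_C$ uniformly subject to $\omega(d_j^C,d_{j'}^C)=\omega(d_j^B,d_{j'}^B)$ for all $j'<j$. Abort if $d_j^C$ lies in the span of its predecessors.
4. The $d_j$ are now independent and commute. Extend them to a uniformly random Lagrangian $S$, choose uniform signs, and call the algorithm.

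Suppose that the algorithm succeeds and $v_{B_0}=a^*$. Since $v$ commutes with every $d_j$,
$$0=H_0a^*+Hv_{B_1}+\tau=y+Hv_{B_1},$$
so $e=v_{B_1}$ is a solution. Because $y$ is uniform, $H_0$ is uniform and independent of $(H,d^T,a^*)$. Thus $S$ is independent of $a^*$, and the condition $v_{B_0}=a^*$ costs a factor $1/(q-1)$.

It remains to compare the law of $S$ with the uniform law. Let $\Lambda_T$ be the space of $Z$-strings on $T$. Put $W=V_B\oplus V_C\oplus\Lambda_T$ and $w=\dim W$. Step 3 imposes $j-1$ independent equations on $d_j^C$. Therefore every commuting tuple in $W^r$ with independent $C$-parts is produced with probability exactly $2^{-wr+\binom r2}$.

Fix a Lagrangian $S$ with $S\cap(V_B\oplus\Lambda_T)=0$. By (1), this excludes a fraction of at most $2^{2|B|+|T|-n}$ of all Lagrangians. We have $\dim(S\cap W)\ge w-n\ge r$. So the number of independent $r$-tuples in $S\cap W$ is at least
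$$2^{(w-n)r}\prod_{i\ge1}(1-2^{-i})\ge\tfrac14\,2^{(w-n)r}.$$
All these tuples commute. Their $C$-parts are independent, since the projection of $S\cap W$ to $V_C$ is injective. Using (1) again, $S$ is produced with probability at least
$$\frac14\,\frac{2^{-nr+\binom r2}}{\mathcal N_{n-r}}\ge\frac1{4\mathcal N_n}.$$
Summing the algorithm's success probability over these $S$ proves the lemma. ∎

## Computational anti-concentration of Pauli observables

### Non-locality

We begin with a uniformly random observable, as in the non-locality model of [5], and keep the random input state.

**Theorem 1.** *Let $U=\bigotimes_{i=1}^nR_X(\phi_i')R_Z(\phi_i)$. Let $P$ be a uniformly random Pauli string and $\rho$ an independent uniformly random stabilizer state. With high probability, $L_P=-1$ at exponentially many Clifford points. Finding any $\phi$ with $|L_P(\phi)|\ge\delta$ is as hard as RSD.*

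*Proof.* Here $\ell=1$. The set $E_i(P)$ is $\{I\}$ if $P^{(i)}=I$, is $\{X,Y\}$ if $P^{(i)}=X$, and is $\{X,Y,Z\}$ otherwise. With high probability these three cases occur at least $0.249n$, $0.249n$ and $0.499n$ times.

Then $|E(P)|\ge2^{1.03n}$, and Lemma 3 with $t=0$ gives exponentially many elements of $S\cap E(P)$. The sign of $L_P$ can be reversed by adding $\pi$ to $\phi_i'$ on a qubit of the third kind.

For hardness, the reduction draws $P$ itself. It takes $C$, $T$ and $B$ among the qubits of the first, second and third kind, with $|C|=|T|=0.249n$ and $|B|=0.375n$. Then
$$2|B|+|T|=0.999n,\qquad 2|B|+2|C|+|T|-n=0.497n .$$
Put $b=|B|-1$ and $r=\lceil1.3b\rceil\le0.497n$. Lemmas 2(i) and 4 solve a uniformly random system $H'e'=y'$ in which each of the $b$ pairs of coordinates of $e'$ is non-zero. The success probability has the form (3).

This is RSD in other coordinates. Replace each triple of columns $(h_1,h_2,h_3)$ by the pair $(h_2+h_3,\,h_1+h_3)$, and add $h_1+h_2+h_3$ to $y$. The new instance is uniform, and the values $10$, $01$ and $11$ of the pair select $h_1$, $h_2$ and $h_3$. ∎

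The second rotation is essential. With one rotation per qubit every $E_i(P)$ is an affine space, and Gaussian elimination finds a non-zero Clifford point whenever one exists.

### Entanglement

Now the observables are fixed and only the state is random. Consider a brickwork circuit of depth $D$ on a line. Each brick is a CPR circuit that realizes every two-qubit Clifford gate at some Clifford point.

Divide the line into blocks of $\ell=2D$ qubits, aligned so that the last layer has a brick on the two central qubits of each block. Let $P$ act as $Z$ on one central qubit in a fraction $\alpha$ of the blocks, and trivially elsewhere. Here $q=16^D$.

**Theorem 2.** *Fix $D$, a rational $\alpha$, and constants $R,\theta$ with*
$$\frac{\ell}{\log_2(q-1)}<\alpha,\qquad 2\alpha-1<R<\theta<\frac1{q-1}.$$
*With high probability over a uniformly random stabilizer input, $L_P=-1$ at exponentially many Clifford points. Finding any $\phi$ with $|L_P(\phi)|\ge\delta$ is as hard as $\mathrm{SD}(R,\theta)$.*

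Such parameters exist for every $D$, because $\log(q-1)/(q-1)>(\log q)/q$. For $D=1$ they cover $0.512\le\alpha\le0.533$.

*Proof.* The light cone of each $Z$ is exactly its block. Deleting the gates outside these cones therefore leaves a block VQA.

On a block containing a $Z$, the set $E_i(P)$ consists of all $q-1$ non-zero letters. Indeed, for $t\ge2$, a layer of $t$ bricks can move any non-zero string on the central $2t$ qubits onto the central $2t-2$ qubits. The last brick can then turn it into $\pm Z$, with either sign. So $|E(P)|=(q-1)^{\alpha M}$, and Lemma 3 gives the first claim.

For hardness, choose a rational $\eta>0$ with $2\alpha-1+2\eta<R$. Let $C$ consist of the blocks without a $Z$, and let $T$ be empty. Let $B$ consist of $(1/2-\eta)n$ qubits in the other blocks, which is possible since $\alpha>1/2$. Then
$$2|B|+2|C|-n=(2-2\alpha-2\eta)n\ge\lceil(1-R)N\rceil .$$
Lemmas 2(i) and 4 solve a uniformly random system $H'e'=y'$ in which every letter $e_i'$ is non-zero.

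Given an SD instance $(H,y)$, split $H$ into groups $H_i$ of $2\ell$ columns. Draw uniform invertible $2\ell\times2\ell$ matrices $G_i$, and put $H_i'=H_iG_i$ and $y'=y+H\mathbf1$. The new instance is uniform and independent of the $G_i$.

A solution $e'$ gives $He=y$ with $e_i=G_ie_i'+\mathbf1$. The $e_i$ are independent and uniform on $\mathbb F_2^{2\ell}\setminus\{\mathbf1\}$. Their mean weight is $\ell\,(1-\frac1{q-1})<\ell(1-\theta)$. By Hoeffding's inequality, $e$ has weight at most $(1-\theta)N/2$ with high probability. ∎

For fixed $\alpha<\ell/\log_2(q-1)$, the set $S\cap E(P)$ is empty with high probability, and Lemma 1 gives $|L_P|\le2^{-cn}$ everywhere. So the hard range begins exactly where the landscape stops being flat.

We come to the main result, which separates one term from two.

**Theorem 3.** *Fix $k\ge2$ and a rational $0<\theta<1/(5k)$. There are a constant-depth, nearest-neighbor CPR circuit and independent commuting Pauli strings $P_1,\dots,P_k$ with the following properties.*

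*(a) With high probability over a uniformly random stabilizer input, some Clifford point has $L_{P_1}=\dots=L_{P_k}=-1$.*

*(b) For every stabilizer input and every $j$, a deterministic polynomial-time algorithm finds a Clifford point where $L_{P_j}=-1$ and no term is positive.*

*(c) For a uniformly random stabilizer input, finding $\phi$ at which two of the $|L_{P_j}(\phi)|$ are at least $\delta$ is as hard as $\mathrm{SD}(5k\theta^2,\theta)$.*

Consider the loss $L=\frac1k\sum_jL_{P_j}$. Its minimum is $-1$ with high probability, and (b) reaches $L\le-1/k$. If $L\le-1/k-\delta$, then two terms have modulus at least $\delta$. Under the decoding assumption, $-1/k$ is therefore the exact polynomial-time threshold.

The parameter $\theta$ may be taken arbitrarily small. The required bias is then about $(10k\ln2)^{-1/2}$ times the optimal one, while Prange's algorithm attains a vanishing fraction of the optimum. So the gap persists for some $\theta$ unless the optimal bias of random codes can be approximated within a constant factor at arbitrarily small rates.

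*The circuit.* On each block use the Ising generators
$$g_1,\dots,g_{2\ell}=Z_1,\ X_1X_2,\ Z_2,\ \dots,\ X_{\ell-1}X_\ell,\ Z_\ell,\ X_\ell .$$
They form a basis of the letters, and only consecutive ones anticommute. The Jordan–Wigner assignment $g_a\mapsto\{a,a+1\}$ thus identifies letters with even subsets of $2\ell+1$ *modes*, with $\omega(x,x')=|x\cap x'|\bmod2$.

A rotation about $g_a$ mixes a subset only with its image under the transposition $(a,a+1)$. It therefore preserves the size of the subset, and at angle $\pi/2$ it performs the transposition.

One round applies rotations about all odd-numbered generators and then about all even-numbered ones. We use $\ell+2$ rounds. By odd–even transposition sorting [17], the first $\ell+1$ realize every permutation of the modes. The last round, with angles in $\{0,\pi\}$, realizes every Pauli string. It lets us choose the signs of independent observables freely.

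*The observables.* Put $\kappa=k\theta^2<1/50$, and consider the distribution
$$\nu(\xi)=2^{-k}\Big(1+\theta\sum_{j<j'}\xi_j\xi_{j'}\Big),\qquad \xi\in\{\pm1\}^k .$$
The bracket is at least $1-k\theta/2>0.9$. Take a large constant $\ell$ such that every $2\ell\nu(\xi)$ is an even integer. Label the first $2\ell$ modes so that each $\xi$ occurs $2\ell\nu(\xi)$ times, and let $x_j$ be the set of modes with $\xi_j=-1$.

All intersections of the $x_j$ are even, so these letters commute. Every label occurs, so they are independent. Their sizes are
$$|x_j|=\ell,\qquad |x_j+x_{j'}|=(1-\theta)\ell\quad(j\ne j').\tag{4}$$
Call a fraction $\frac12+2\kappa$ of the blocks *active* and the others *passive*. The string $P_j$ equals $x_j$ on active blocks and $x_1$ on passive blocks.

*Proof of (a).* We first bound the entropy of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$, for $t<k$. The marginal of the first $t$ variables is $2^{-t}D_t$, where $D_t=1+\theta\sum_{j<j'\le t}\xi_j\xi_{j'}>0.9$. The conditional mean of $\xi_{t+1}$ is $m=\theta(\xi_1+\dots+\xi_t)/D_t$. Hence
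$$\mathbb E_\nu m^2=2^{-t}\sum_{\xi_1,\dots,\xi_t}\frac{\theta^2(\xi_1+\dots+\xi_t)^2}{D_t}\le2\kappa .$$
A sign with mean $m$ has at least $1-m^2$ bits of entropy. So the conditional entropy is at least $1-2\kappa$.

Let $\mathcal E_t$ be the set of images of $(P_1,\dots,P_t)$ under permutations of the modes within blocks. Fix a tuple in $\mathcal E_t$, with span $Q$. Its extensions to $\mathcal E_{t+1}$ form a product set $E\subset Q^\perp\setminus Q$, whose size does not depend on the tuple.

On an active block we may freely permute the modes that share the values $\xi_1,\dots,\xi_t$. Use the bound $\binom{a}{\beta a}\ge2^{ah(\beta)}/(a+1)$, where $h$ is the binary entropy. It shows that the block contributes at least $2^{2\ell(1-2\kappa)}(2\ell+1)^{-2^k}$ letters. Since $(1+4\kappa)(1-2\kappa)>1+\kappa$, we have $|E|\ge2^{(1+\kappa)n}$ when $\ell$ is large.

Each active factor also contains two anticommuting letters. To obtain them, exchange an occupied and an empty mode that share $\xi_1,\dots,\xi_t$. Lemma 3 therefore applies.

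Let $K_t$ count the tuples in $\mathcal E_t$ that lie in $S$, with $K_0=1$, and let $\mu_t=|E|/(2^{n-t}+1)$. Apply Lemma 3 conditionally on each tuple lying in $S$, and sum over the tuples:
$$\mathbb EK_{t+1}=\mu_t\,\mathbb EK_t,\qquad \mathbb E|K_{t+1}-\mu_tK_t|\le2^{-cn}\mu_t\,\mathbb EK_t .$$
It follows that $\mathbb E|K_k/\mathbb EK_k-1|\le k2^{-cn}$. So $K_k>0$ with high probability. The last round of the circuit makes all $k$ signs negative. ∎

*Proof of (b).* We use a version of the graph-state normal form [18]. Choose $\ell$ disjoint pairs of modes in each block, one pair at a time, while keeping their span $\Lambda$ such that $\Lambda\cap S=0$.

At each step the current block has at least three unused modes $a,a',a''$. The letters $\{a,a'\}$ and $\{a,a''\}$ commute with $\Lambda$ and anticommute with each other. If both lay in $S+\Lambda$, then $S$ would contain two anticommuting strings. So one of them lies outside $S+\Lambda$, and we add it.

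At the end $\Lambda$ is a Lagrangian with $\Lambda\cap S=0$. Hence some $s\in S$ anticommutes with all $n$ chosen pairs, and Gaussian elimination finds it. In each block, $s$ contains exactly one mode from each pair. It omits the leftover mode, because $\ell$ and the size of a letter are both even.

So every letter of $s$ has size $\ell$. By (4), a permutation in each block takes $P_j$ to $s$. The last round fixes the signs. ∎

*Proof of (c).* Put $\eta=\kappa/4$. Let $B$ be a uniformly random union of active blocks with $(\frac12-\eta)n$ qubits, and mark one of its blocks as $B_0$. Let $C$ be a uniformly random union of passive blocks with $(\frac12-2\kappa-\eta)n$ qubits. Let $T$ be empty. Then
$$2|B|-n=-2\eta n,\qquad 2|B|+2|C|-n=(1-5\kappa)n\ge\lceil(1-5\kappa)N\rceil .$$
Represent each letter by the indicator vector of its first $2\ell$ modes. This is a linear isomorphism onto $\mathbb F_2^{2\ell}$. Let $\mathcal G$ be the set of vectors of weight at most $(1-\theta)N/2$.

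Run the assumed algorithm on a uniformly random stabilizer state. Guess the pair $j\ne j'$, and apply Lemma 2(ii). With probability at least
$$(p-2^{-cn})\binom k2^{-1}\frac{\delta^4}{16}$$
we obtain $v\in S$ with $v_i\in E_i(P_jP_{j'})$ outside at most $f=5\log_2(2/\delta)$ exceptional blocks. On the other blocks, (4) shows that $v_i$ is zero if the block is passive, and has size $(1-\theta)\ell$ if it is active.

In this experiment $v$ is independent of $B$ and $C$. These sets omit at least $\eta M$ blocks of each kind, and we may assume $f\le\eta M/2$. So they avoid all exceptional blocks with probability at least $(\eta/2)^f=(\delta/2)^{O(1)}$.

When they do, $v_{B_0}\ne0$, $v_{B_1}\in\mathcal G$ and $v_C=0$. Apply Lemma 4 for each choice of the sets, and average. This solves $\mathrm{SD}(5\kappa,\theta)$ with probability of the form (3). ∎

### Expressivity

Theorem 3 also has a form with a product input and a local observable. Choose a Clifford operator $\mathcal C_0$ with $\mathcal C_0^\dagger Z_j\mathcal C_0=P_j$ for all $j$, and let $\mathcal C$ be a uniformly random Clifford operator. Consider the circuit
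$$\mathcal C_0\,U(\phi)\,\mathcal C$$
with input $|0\rangle^{\otimes n}$ and observable $\frac1k(Z_1+\dots+Z_k)$. It is no longer shallow, and it has the same landscape as before, with $\rho$ prepared by $\mathcal C$.

At every Clifford point this circuit is uniformly distributed over the Clifford group. It therefore belongs to the ensemble version of the expressivity model of [5]. Given $\rho$, one can sample a uniform $\mathcal C$ that prepares it in polynomial time, so all three parts of Theorem 3 carry over.

## Conclusion

We have shown that, if random codes are hard to decode, anti-concentration of Pauli observables can be a computational obstruction as well as a geometric one. In Theorem 3, points that optimize all $k$ terms exist and points that optimize one term are easy to find. No efficient method, discrete or continuous, can make a second term non-negligible. Under that assumption, the warm start proposed in [5] cannot be made efficient in general, even on average over the input state.

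The reductions are unconditional, but the resulting lower bounds depend on the stated decoding problems. They are asymptotic, and the block size in Theorem 3 grows at least exponentially with $k$. They also use a random stabilizer state, supplied either as the input or by the circuit, and the observables of Theorems 2 and 3 are chosen rather than generic. Whether similar hardness holds for the deep hardware-efficient circuits studied numerically in [5] remains open.
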